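# Does Normalization Make the MAML Landscape Benign?

Claude

*Autonomous unpublished manuscript*

## Abstract

Molybog and Lavaei proposed normalizing the adaptation step of Model-Agnostic Meta-Learning (MAML), so that tasks differing only in the scale of the reward are treated alike. We ask what this does to the rest of the landscape. For a task with gradient dominance constant $\mu$ and third derivative bounded by $\rho$, every local minimum is within $2\rho^2\eta^4/\mu$ of the optimum, for every step size $\eta$ and with no bound on the Hessian. For strongly convex tasks, the sharp constant in the small-step limit is $25/128$. This guarantee does not survive arbitrarily small differences between the tasks. The worst optimality gap then jumps to order $\eta^2$, and we compute its limit exactly. On LQR tasks it can jump from zero to infinity.

## Introduction

Meta-learning tries to exploit what a collection of tasks has in common. MAML (Finn, Abbeel, and Levine 2017) does so by optimizing an initialization that is adapted to each task by a gradient step. Molybog and Lavaei (2021) regard a version of MAML as capturing a type of similarity if its objective has a benign landscape on tasks related in that way. They examine two types. For tasks that are close pointwise, their conclusion is positive. For tasks that coincide up to scale, they find spurious local minima and propose a normalized adaptation step as the remedy.

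We ask whether the normalized version captures both types of similarity. Our findings are the following.

- It captures similarity up to scale with an optimality gap of order $\eta^4$, and this order is sharp. For strongly convex quadratic tasks the gap is zero.
- It fails to capture pointwise similarity. For almost every LQR task and all small $\eta$, four arbitrarily small perturbations of the task produce a gap of order $\eta^2$. A positive gap also persists for a broad class of other scale-invariant steps.
- For translates of a strongly convex quadratic, this failure occurs exactly when the Hessian is not a multiple of the identity and its smallest eigenvalue has multiplicity at most three.

### Linear-Quadratic Regulator

Our running example is the system $s_{j+1}=As_j+Ba_j$ with the policy $a_j=-Ws_j$ and the cost
$$C(W)=\mathbb E\sum_{j\ge0}\left(s_j^\top Qs_j+a_j^\top Ra_j\right).$$
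We assume that $(A,B)$ is stabilizable and that $Q$, $R$ and $\Sigma_0=\mathbb E s_0s_0^\top$ are positive definite. Gains are regarded as vectors with the Frobenius norm. For a stabilizing gain $W$, put $A_W=A-BW$ and define $P_W,\Sigma_W$ by
$$P_W=Q+W^\top RW+A_W^\top P_WA_W,\qquad \Sigma_W=\Sigma_0+A_W\Sigma_WA_W^\top .$$
Other gains have infinite cost.

We use the following facts from Fazel et al. (2018). The optimal gain $W^*$ is the only stationary point of $C$. With $P=P_{W^*}$ and $\Delta=W-W^*$,
$$\nabla C(W)=2(RW-B^\top P_WA_W)\Sigma_W,\tag{1}$$
$$C(W)-C(W^*)=\operatorname{tr}\left(\Delta^\top(R+B^\top PB)\Delta\Sigma_W\right).\tag{2}$$
Moreover, $f=C$ is gradient dominated on the stabilizing set: for some $\mu>0$,
$$\|\nabla f(w)\|^2\ge2\mu\,(f(w)-\inf f).\tag{3}$$

### Normalized Model-Agnostic Meta-Learning

For tasks with costs $f_i$ and probabilities $\omega_i$, the original MAML minimizes $\sum_i\omega_if_i(w-\eta\nabla f_i(w))$. The normalized version minimizes
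$$h(w)=\sum_i\omega_if_i\left(w-\eta\frac{\nabla f_i(w)}{\|\nabla f_i(w)\|}\right).\tag{4}$$

Most existing theory concerns the original objective. Finn et al. (2019) give conditions for its strong convexity. Fallah, Mokhtari, and Ozdaglar (2020) and Ji, Yang, and Liang (2022) study convergence to stationary points. For LQR, Musavi and Dullerud (2023) prove convergence to stationarity, and Toso et al. (2024) obtain optimality up to a bias that vanishes with the heterogeneity of the tasks. Fan, Ram, and Liu (2021) use a different scale-invariant step, the sign of the gradient, to avoid second derivatives.

The closest results on (4) are Proposition 2 and Theorem 3 of Molybog and Lavaei (2021), which rest on local openness (Nouiehed and Razaviyayn 2018). They certify those local minimizers at which
$$\eta<\|\nabla f(w)\|/\|\nabla^2f(w)\|.\tag{5}$$
This condition makes the adaptation map nonsingular. We will see that no local minimizer satisfies it when the task is a strongly convex quadratic.

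For one task, reversing the sign of $\eta$ in (4) gives the surrogate loss of sharpness-aware minimization (Foret et al. 2021). Park et al. (2025) construct minimizers of that surrogate that are not stationary for the task. They also relate the stationary points of the two functions where the step map is nonsingular. Our results concern the two places that such arguments do not reach: the singular points of the adaptation map, and the vicinity of its discontinuities.

### Notation

The parameter $w$ lies in $\mathbb R^n$ with $n\ge2$. Vectors carry the Euclidean norm and higher derivatives carry the operator norm. We write $H[v]=v^\top Hv$.

A task is a continuous function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is $C^3$ where it is finite. The objective (4) is considered only where all $f_i(w)$ are finite and all $\nabla f_i(w)$ are nonzero. Local minimizers are required to have finite value. A *second-order stationary point* satisfies $\nabla h=0$ and $\nabla^2h\succeq0$.

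A compact set $K$ is a *well* of a continuous function $\Psi:K\to\mathbb R\cup\{+\infty\}$ if $\min_K\Psi<\min_{\partial K}\Psi$. Suppose that continuous functions $\Psi_\delta$ converge to $\Psi$ uniformly on a well $K$, with extended values compared through $\arctan$. Then, for small $\delta$, each $\Psi_\delta$ has a local minimizer in the interior of $K$, with value tending to $\min_K\Psi$.

## Main results

We take up four scenarios in turn: one task, tasks that coincide up to scale, pointwise similar tasks, and distant tasks with common dynamics. The longer proofs are given in the Appendix.

### Single task

Here $h(w)=f(z)$, where $z=w-\eta\nabla f(w)/\|\nabla f(w)\|$ is the adapted point. We measure landscapes as in Josz et al. (2018) and Molybog and Lavaei (2021).

**Definition 1.** The number $\operatorname{gap}(h)$ is the supremum of $h(\bar w)-\inf h$ over the local minimizers $\bar w$ of $h$, and is zero if there are none. The function $h$ is *$\varepsilon$-global* if $\operatorname{gap}(h)\le\varepsilon$, and *global* if $\operatorname{gap}(h)=0$.

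The optimal value is identified by a Lagrange multiplier argument, similar to one of Park et al. (2025).

**Lemma 1.** *Let $w^*$ minimize $f$. If $f$ is finite and $\nabla f(w)^\top(w-w^*)>0$ on the sphere $\|w-w^*\|=\eta$, then $\min h=f(w^*)$.*

*Proof.* At a maximizer of $f$ on the sphere, the gradient is a positive multiple of $w-w^*$. Hence $z=w^*$. ∎

The next theorem constrains all local minimizers. It assumes neither convexity nor a small step.

**Theorem 1.** *Let $w$ be a second-order stationary point of $h$. Suppose that $f$ is finite and $\|\nabla^3f\|\le\rho$ on the segment $[z,w]$.*

*(a) One of the points $p\in\{z,w\}$ satisfies $f(p)\ge h(w)$ and $\|\nabla f(p)\|\le2\rho\eta^2$.*

*(b) If $\nabla^2f(w)\succeq0$ and $\nabla f(z)\ne0$, then two eigenvalues of $\nabla^2f(w)$, counted with multiplicity, differ by at most $6\rho\eta$.*

Applying (3) at the point $p$ gives the following guarantee.

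**Corollary 1.** *If $f:\mathbb R^n\to\mathbb R$ satisfies (3) and $\|\nabla^3f\|\le\rho$, then $h$ is $(2\rho^2\eta^4/\mu)$-global for every $\eta>0$.*

In particular, $h$ is global for every strongly convex quadratic. Its minimizers are the points $w^*+\eta u$, where $u$ is a unit eigenvector of the Hessian. If $\lambda$ is the eigenvalue of $u$, the right-hand side of (5) equals $\eta\lambda/\lambda_{\max}$, so (5) fails at all of them.

The order $\eta^4$ cannot be improved, and the best constant for small steps can be found exactly.

**Theorem 2.** *Let $\Gamma(\tau)$ be the supremum of $\mu\operatorname{gap}(h)/(\rho^2\eta^4)$ over all $n$, all positive $\mu,\rho,\eta$ with $\rho\eta/\mu\le\tau$, and all $\mu$-strongly convex $f\in C^3(\mathbb R^n)$ with $\|\nabla^3f\|\le\rho$. Then*
$$\lim_{\tau\to0}\Gamma(\tau)=\frac{25}{128}.$$

For LQR, Theorem 1 and (3) show that the local minimizers in any fixed compact set of stabilizing gains are $O(\eta^4)$-optimal. They need not be exactly optimal.

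**Proposition 1.** *Let $A=\operatorname{diag}(1,\frac14)$, $B=(1,0)^\top$, $Q=I$, $R=2$ and $\Sigma_0=\operatorname{diag}(\frac34,\frac{15}{16})$. For all small $\eta$, the function $h$ has a local minimum that exceeds $\min h$ by $(\frac{16}{49}+o(1))\eta^4$.*

### Several identical tasks

For tasks $\sigma_if$ with $\sigma_i>0$, the objective (4) is the single-task objective multiplied by $\sum_i\omega_i\sigma_i$. The preceding results therefore apply, with the gap multiplied by the same factor.

For comparison, the original MAML also handles such tasks as long as each of them has curvature below $1/\eta$. The benefit of normalization lies beyond this range, which matters for LQR because its Hessian is unbounded near the stability boundary.

**Proposition 2.** *Let $f:\mathbb R^n\to\mathbb R$ satisfy $\|\nabla^2f\|\le M$, and let $\eta\sigma_iM<1$ for all $i$. Then the original MAML objective for the tasks $\sigma_if$ has the same stationary points as $f$. It is global if (3) holds.*

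*Proof.* Put $g=\nabla f(w)$, $s_i=\eta\sigma_i$, $c_i=\omega_i\sigma_i$ and $q_i=\nabla f(w-s_ig)$. The gradient of the objective is $U-\nabla^2f(w)V$, where $U=\sum c_iq_i$ and $V=\sum c_is_iq_i$. It vanishes if $g=0$.

If $g\ne0$ and $s_i\le s_j$, then $\|q_i\|\ge(1-Ms_i)\|g\|>0$ and
$$q_i^\top q_j\ge\|q_i\|\left(\|q_i\|-M(s_j-s_i)\|g\|\right)\ge\|q_i\|(1-Ms_j)\|g\|>0.$$
Hence $\|U\|^2-M^2\|V\|^2=\sum_{i,j}c_ic_j(1-M^2s_is_j)\,q_i^\top q_j>0$, and the gradient is nonzero. Under (3), a stationary point of $f$ minimizes every term of the objective. ∎

### Several similar tasks

We now consider a family of tasks whose minimizer can move in every direction.

**Assumption 1.** The function $f(w,t)$ is defined for $t$ near $0\in\mathbb R^l$, is continuous with values in $\mathbb R\cup\{+\infty\}$, and is $C^3$ where it is finite. The value $\inf_wf(w,t)$ is finite and continuous in $t$. The task $f(\cdot,0)$ has a single stationary point $w^*$, which is its minimizer, with value $f^*$ and Hessian $H_*\succ0$. The matrix $J=\partial_t\nabla_wf(w^*,0)$ has rank $n$.

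The obstruction comes from scale invariance, so we first allow any continuous step $\Phi:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ with $\Phi(sy)=\Phi(y)$ for $s>0$. Normalized MAML uses $\Phi(y)=\eta y/\|y\|$. Put
$$h_t(w)=f\big(w-\Phi(\nabla_wf(w,t)),t\big),\qquad \phi(y)=f(w^*-\Phi(y),0).$$
Thus $\phi$ records the cost of taking a full step away from the optimum.

Fix a neighborhood $\mathcal X$ of $w^*$. Let $\mathcal G(\delta)$ be the supremum of $h(\bar w)-\inf h$ over all finite convex combinations $h$ of the functions $h_t$ with $\|t\|\le\delta$, and over their local minimizers $\bar w\in\mathcal X$. An empty supremum is again zero. The function $\mathcal G$ is nondecreasing, and capturing pointwise similarity requires $\mathcal G(0+)=0$. The continuity theorem of Molybog and Lavaei (2021, Theorem 4) does not apply here, because $h_0$ is not smooth at $w^*$.

The following theorem underlies all of our negative results for several tasks, so we prove it here.

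**Theorem 3.** *Let Assumption 1 hold. Suppose that the restriction of $\phi$ to the unit sphere has a strict local minimizer $u$ with $\phi(-u)<\max\phi$.*

*(a) There are vectors $t_1,t_2,t_3$ and probabilities $p_1,p_2,p_3$ with the following property. Let $\omega>0$, and let continuous functions $g_\delta$ converge uniformly near $w^*$ to a finite function $g$ as $\delta\to0$. Then, for all small $\delta>0$, the function*
$$g_\delta+\omega\sum_ip_ih_{\delta t_i}\tag{6}$$
*has a local minimizer at distance $O(\delta)$ from $w^*$.*

*(b) We have $\mathcal G(0+)\ge\max\phi-\inf h_0>0$, even if only combinations of four tasks are allowed.*

*Proof.* We build a well out of translates of $\phi$, realize it by tasks, and then raise its value with a fourth task.

*Step 1.* Let $v$ be a unit maximizer of $\phi$. Then $\phi(v)>\phi(\pm u)$, so $v\ne\pm u$. Set
$$y_1=u-\epsilon v,\qquad y_2=-u-\epsilon v,\qquad \psi(y)=\phi(y-y_1)+\phi(y-y_2).$$
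By scale invariance, as $\epsilon\downarrow0$,
$$\psi(0)\to\phi(u)+\phi(-u),\qquad \psi(\pm u)\to\phi(v)+\phi(\pm u).$$
Fix $\epsilon>0$ such that $\psi(0)<\psi(\pm u)$. Put $y_3=-2u$ and consider the cylinder
$$K=\{su+y':|s|\le1,\ y'\perp u,\ \|y'\|\le\epsilon'\}.$$
For small $\epsilon'$, it contains none of the $y_i$, and $\psi>\psi(0)$ on its two bases. Since $u$ is a strict local minimizer, we may also arrange that $\phi(y-y_3)\ge\phi(u)$ on $K$, with strict inequality on the lateral surface. That surface is compact and $\psi$ is bounded below. Hence $K$ is a well of $\psi+p\,\phi(\cdot-y_3)$ for large $p$. Take $(p_1,p_2,p_3)$ proportional to $(1,1,p)$.

*Step 2.* Choose $t_i$ with $Jt_i=-y_i$, and substitute $w=w^*+\delta H_*^{-1}y$. Uniformly for $y\in K$,
$$\nabla_wf(w,\delta t_i)=\delta\,(y-y_i+O(\delta)).$$
The step ignores the factor $\delta$. Thus (6) converges uniformly on $K$ to $g(w^*)+\omega\sum_ip_i\phi(y-y_i)$. The set $K$ is a well of this limit, which proves (a).

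*Step 3.* Take any $v'$ with $\phi(v')<\infty$, and choose $t'$ with $Jt'=v'$. For small $s>0$, the function $h_{st'}$ is finite and continuous near $w^*$, and $h_{st'}(w^*)\to\phi(v')$ as $s\to0$. Apply (a) with $\omega\in(0,1)$ and $g_\delta=(1-\omega)h_{st'}$.

Let $\delta\to0$ and then $s\to0$. The lower limit of the resulting local minima is at least $(1-\omega)\phi(v')+\omega f^*$. At any fixed $w'$ with $h_0(w')<\infty$, the objective tends to $h_0(w')$. Letting $\omega\to0$ gives $\mathcal G(0+)\ge\phi(v')-h_0(w')$.

The sphere is connected, so the supremum of the finite values of $\phi$ is $\max\phi$. This proves the first inequality in (b). Finally, $h_0(w^*+sH_*^{-1}u)\to\phi(u)$ as $s\downarrow0$, so $\inf h_0\le\phi(u)<\max\phi$. ∎

Wells persist under small perturbations, so these examples fill an open set of task configurations. Changing the norm in (4), or adding a fixed preconditioner, does not remove them.

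**Corollary 2.** *Let $\Phi$ be odd and injective on the unit sphere. For a dense set of matrices $H\succ0$, the tasks $\frac12H[w-t]$ have $\mathcal G(0+)>0$.*

*Proof.* Given $H_0\succ0$, let $u$ minimize $H_0[\Phi(u)]$ on the sphere. Let $\Pi$ be the orthogonal projector onto $\Phi(u)^\perp$, and put $H=H_0+\epsilon\Pi$. A unit vector $v$ minimizes $H[\Phi(v)]$ exactly when $\Phi(v)=\pm\Phi(u)$, that is, when $v=\pm u$. Theorem 3 applies. ∎

From here on, $\Phi(y)=\eta y/\|y\|$. As $\eta\to0$, the function $2\eta^{-2}(\phi-f^*)$ converges to $H_*[\cdot]$ in $C^2$ on the sphere. If the smallest eigenvalue of $H_*$ is simple, this limit has two antipodal nondegenerate minimizers. Therefore the hypothesis of Theorem 3 holds for all small $\eta$. Generically, its lower bound is exact.

**Theorem 4.** *Let Assumption 1 hold, let $H_*$ have distinct eigenvalues, and let $\mathcal X$ be a compact neighborhood of $w^*$ on which $f(\cdot,0)$ is finite. For all small $\eta$,*
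$$\mathcal G(0)=0,\qquad \mathcal G(0+)=\max_{\|u\|=1}f(w^*+\eta u,0)-f^*=\tfrac12\lambda_{\max}(H_*)\eta^2+O(\eta^3).$$

So a local minimum can be as bad as the worst step of length $\eta$ away from the optimum. For LQR, such a step may destabilize the system.

**Proposition 3.** *(a) Let $t$ be the perturbation of $(A,B,Q,R)$. Then Assumption 1 holds whenever $A$ is invertible, and $H_*$ has distinct eigenvalues for almost all admissible $(A,B,Q,R,\Sigma_0)$. If $A$ is invertible and $B$ is a nonzero column, Assumption 1 holds even when only $Q$ is perturbed.*

*(b) Let $B=(1,0)^\top$, $Q=\Sigma_0=I$, $R=1$ and $A=Bt$ with $t\in\mathbb R^{1\times2}$. Then $h_0$ is global for every $\eta>0$. Nevertheless, $\mathcal G(0+)\ge2\eta^2/(1-\eta^2)$ for $\eta<1$, and $\mathcal G(0+)=\infty$ for $\eta\ge1$.*

For translates of a quadratic, we can remove both the genericity and the restriction on $\eta$.

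**Theorem 5.** *Let $f(w,t)=\frac12H[w-t]$ with $H\succ0$, and let $\mathcal X=\mathbb R^n$. Let $k$ be the multiplicity of the smallest eigenvalue of $H$. For every $\eta>0$, we have $\mathcal G(0)=0$ and*
$$\mathcal G(0+)=\begin{cases}\frac12\lambda_{\max}(H)\eta^2&\text{if }k\le3\text{ and }k<n,\\[2pt] 0&\text{otherwise.}\end{cases}$$

The threshold appears because $(1+\|x\|^2)^{-1}$ is superharmonic on $\mathbb R^k$ exactly when $k\ge4$.

### A number of tasks with common dynamics

In Theorem 3(a), the function $g_\delta$ can represent other tasks, and the weight $\omega$ can be arbitrarily small. A tight cluster of tasks can thus create a local minimizer far from the overall optimum.

**Proposition 4.** *Consider $N\ge2$ LQR tasks $C_i$ with weights $\omega_i>0$. Suppose that they share an invertible $A$, a nonzero column $B$ and the matrix $\Sigma_0$. Suppose also that the optimal gains $W_i^*$ are distinct and that each $\nabla^2C_i(W_i^*)$ has a simple smallest eigenvalue. Put $\bar C=\sum_i\omega_iC_i$.*

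*For all small $\eta$, each task can be split into three tasks of the same total weight, by arbitrarily small changes of $Q$, so that (4) has a local minimizer arbitrarily close to every $W_i^*$. Moreover,*
$$\operatorname{gap}(h)\ge\max_i\bar C(W_i^*)-\min\bar C-O(\eta).$$

*Proof.* By Proposition 3(a), we may replace each task by its triple from Theorem 3(a), using a common $\delta$. For $j\ne i$, the gain $W_i^*$ is stabilizing and nonstationary for $C_j$. For small $\eta$, the contribution of the other triples therefore converges uniformly near $W_i^*$ to a finite function. Theorem 3(a) gives the local minimizers.

Fix a compact set of stabilizing gains whose interior contains every $W_i^*$ and the minimizer of $\bar C$. On this set, for small enough $\delta$, the objective is defined at all but finitely many points and equals $\bar C+O(\eta)$. The bound follows. ∎

The function $\bar C$ is itself an LQR cost, with averaged $Q$ and $R$, so its minimizer is unique. The lower bound therefore has a positive limit as $\eta\to0$.

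## Conclusion

We studied the normalized MAML objective under the two types of similarity considered by Molybog and Lavaei. It handles rescaled tasks up to a sharp gap of order $\eta^4$, with no restriction on curvature. The same scale invariance magnifies small differences between tasks near their optima, and this creates spurious local minima whose gap does not vanish with those differences.

Our results concern one adaptation step with exact gradients. For general LQR tasks, the upper bounds cover local minimizers in compact sets of stabilizing gains. The wells of Theorem 3 have diameter $O(\delta)$, and we do not estimate how often a particular algorithm enters them.

## References

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*.

Fan, C.; Ram, P.; and Liu, S. 2021. Sign-MAML: Efficient model-agnostic meta-learning by SignSGD. arXiv:2109.07497.

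Fazel, M.; Ge, R.; Kakade, S.; and Mesbahi, M. 2018. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*.

Finn, C.; Abbeel, P.; and Levine, S. 2017. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.

Finn, C.; Rajeswaran, A.; Kakade, S.; and Levine, S. 2019. Online meta-learning. *ICML*.

Foret, P.; Kleiner, A.; Mobahi, H.; and Neyshabur, B. 2021. Sharpness-aware minimization for efficiently improving generalization. *ICLR*.

Ji, K.; Yang, J.; and Liang, Y. 2022. Theoretical convergence of multi-step model-agnostic meta-learning. *JMLR* 23.

Josz, C.; Ouyang, Y.; Zhang, R. Y.; Lavaei, J.; and Sojoudi, S. 2018. A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization. *NeurIPS*.

Molybog, I.; and Lavaei, J. 2021. When does MAML objective have benign landscape? *IEEE CCTA*, 220–227. arXiv:2006.00453.

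Musavi, N.; and Dullerud, G. E. 2023. Convergence of gradient-based MAML in LQR. arXiv:2309.06588.

Nouiehed, M.; and Razaviyayn, M. 2018. Learning deep models: Critical points and local openness. arXiv:1803.02968.

Park, C.; Jang, U.; Ryu, E. K.; and Yang, I. 2025. Sharpness-aware minimization can hallucinate minimizers. arXiv:2509.21818.

Toso, L. F.; Zhan, D.; Anderson, J.; and Wang, H. 2024. Meta-learning linear quadratic regulators: A policy gradient MAML approach for model-free LQR. arXiv:2401.14534.

## Appendix

### Proof of Theorem 1

The case $\rho=0$ follows by letting $\rho\downarrow0$. Replacing $f$ by $f(\eta\,\cdot)/(\rho\eta^3)$, we may assume $\rho=\eta=1$.

Write $\nabla f(w)=r\nu$ with $r>0$ and $\|\nu\|=1$. Put $H=\nabla^2f(w)$, $H_+=\nabla^2f(z)$ and $T=\nabla^3f(w)$. Decompose
$$q=\nabla f(z)=\alpha\nu+\beta m,\qquad \beta\ge0,\quad \|m\|=1,\quad m\perp\nu .$$

*Step 1: derivatives of $h$.* For a direction $v$, write $Hv=\dot r\nu+rx$ with $x\perp\nu$. Differentiating the identities $\nabla f=r\nu$ and $\|\nu\|=1$ twice along $v$ gives
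$$\dot\nu=x,\qquad \nu^\top\ddot\nu=-\|x\|^2,\qquad r\,m^\top\ddot\nu=T[m,v,v]-2\dot r\,m^\top x .$$
Consequently $\nabla h(w)^\top v=q^\top(v-x)$, and
$$\nabla^2h(w)[v]=H_+[v-x]+\alpha\|x\|^2+\frac\beta r\left(2\dot r\,m^\top x-T[m,v,v]\right).\tag{7}$$

Stationarity means $q=\beta Hm/r$. If $\beta=0$, then $q=0$ and both claims hold. Assume $\beta>0$. Then
$$Hm=rm-\gamma\nu,\qquad\text{where } r\alpha=-\beta\gamma.\tag{8}$$
Taylor's formula gives $q=r\nu-H\nu+e$ with $\|e\|\le\frac12$. Write $e=e_0\nu+e_1m+d$ with $d\in V=\{\nu,m\}^\perp$. By the symmetry of $H$,
$$H\nu=\Lambda\nu-\gamma m+d,\qquad \Lambda=r-\alpha+e_0,\qquad \gamma=\beta-e_1.\tag{9}$$

*Step 2: two test directions.* For $v=m$, we have $x=m$ and $\dot r=-\gamma$. Then (7) and (8) give $0\le\beta(1-3\gamma)/r$. Together with (9), this yields
$$-\tfrac12\le\gamma\le\tfrac13,\qquad \beta\le\tfrac56.\tag{10}$$

The second direction is chosen to avoid the large eigenvalues of $H$. Let $D$ be the compression of $H$ to $V$. Split $d=d_1+d_2$, where $d_1$ lies in the spectral subspace of $D$ for eigenvalues at most $r+\frac34$, and $d_2$ lies in the complementary one. In the latter subspace, solve $(D-rI)y=-d_2$. Then $\|y\|\le\frac23$ and $|d^\top y|\le\frac13$.

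Put $v_0=\nu+y$ and $\xi=(d_1-\gamma m)/r$, so that $\xi\perp y$. By (8) and (9),
$$Hv_0=(\Lambda+d^\top y)\nu+r(\xi+y).\tag{11}$$
Thus $v-x=\nu-\xi$ for the direction $v=v_0$. We have $\xi^\top H\nu=r\|\xi\|^2$, $H[\xi]\le(r+\frac34)\|\xi\|^2$ and $H_+\preceq H+I$. Therefore
$$H_+[\nu-\xi]\le\Lambda+1+\left(\tfrac74-r\right)\|\xi\|^2.\tag{12}$$

*Step 3: the size of $\alpha$.*

*Case 1: $\alpha<-\frac74$.* Put $a=-\alpha$. By (8) and (10), $ra=\beta\gamma\le\frac5{18}$, so $r<\frac16$. Hence $r(\Lambda+1)\le ra+r(r+\frac32)\le\frac59$. For $v=v_0$, we have
$$\|x\|\ge\|\xi\|,\qquad \beta\,m^\top x=-a,\qquad \dot r\ge a-\tfrac56,\qquad \|v\|^2\le\tfrac{13}9.$$
Now (7) and (12) give
$$\begin{aligned}r\,\nabla^2h(w)[v_0]&\le r(\Lambda+1)+r\left(\tfrac74-r-a\right)\|\xi\|^2-2a\left(a-\tfrac56\right)+\tfrac{13}9\beta\\&\le\tfrac59-\tfrac{77}{24}+\tfrac{65}{54}<0 .\end{aligned}$$
This case is impossible.

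*Case 2: $\alpha>\frac74$.* Here $\gamma<0$, so $\beta+|\gamma|=e_1\le\frac12$. Then $r\alpha=\beta|\gamma|\le\frac1{16}$, and $r<1$. The function $s\mapsto\nu^\top\nabla f(z+s\nu)$ has second derivative bounded by one in absolute value on $[0,1]$. The trapezoid rule gives
$$f(w)-f(z)\ge\tfrac12(r+\alpha)-\tfrac1{12}>0.$$
So (a) holds with $p=w$. Also $\Lambda<0$ by (9), so this case does not occur under the hypothesis of (b).

*Case 3: $|\alpha|\le\frac74$.* Here $\|q\|^2\le\frac{49}{16}+\frac{25}{36}<4$, so (a) holds with $p=z$. Moreover,
$$\|(H-rI)m\|\le\tfrac12,\qquad \|(H-rI)\nu\|=\|e-q\|\le\tfrac52.$$
Hence $\|(H-rI)v\|\le3\|v\|$ on the plane spanned by $m$ and $\nu$. By the min-max principle for $(H-rI)^2$, two eigenvalues of $H$ lie in $[r-3,r+3]$. This proves (b). ∎

### Proof of Theorem 2 and Proposition 1

Both lower bounds come from the following lemma.

**Lemma 2.** *Let $n=2$, $\eta=1$ and $f_\epsilon(w)=\frac12\|w\|^2+\epsilon c_\epsilon(w)$ on the disk $\|w\|\le2$. Suppose that $c_\epsilon(0)=0$, $\nabla c_\epsilon(0)=0$ and $c_\epsilon\to c$ in $C^2$ as $\epsilon\to0$. Put $G(\theta)=c(\cos\theta,\sin\theta)$. If $\theta_0$ is a strict local minimizer of $(G')^2$, then the normalized objective of $f_\epsilon$ has a local minimum equal to $\frac12\epsilon^2(G'(\theta_0)^2+o(1))$.*

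*Proof.* Let $u=(\cos\theta,\sin\theta)$, $u'=(-\sin\theta,\cos\theta)$ and $w=(1+\epsilon s)u$ with $|s|\le1$. Uniformly in $(s,\theta)$, the normalized gradient is $u+\epsilon G'(\theta)u'+o(\epsilon)$. Hence $z=\epsilon(su-G'(\theta)u')+o(\epsilon)$, and $2h/\epsilon^2$ converges uniformly to $s^2+G'(\theta)^2$. A small rectangle around $(0,\theta_0)$ is a well of this limit. ∎

*Proof of Theorem 2.* For the upper bound, let $w$ be a local minimizer and use the scaling and notation of the proof of Theorem 1. The quantities $\mu\operatorname{gap}(h)/(\rho^2\eta^4)$ and $\rho\eta/\mu$ are unchanged by this scaling, so now $\mu\ge1/\tau$.

We may assume $\beta>0$. Then (8) gives $r=H[m]\ge1/\tau$. By (8)–(10), with absolute implied constants,
$$\alpha=O(1/r),\qquad \|\xi\|=O(1/r),\qquad \Lambda=r+O(1).$$
Take $v=m-(\beta/r)v_0$. By (8) and (11),
$$x=m+O(1/r),\qquad \dot r=-\gamma-\beta+O(1/r),\qquad v-x=-(\beta/r)(\nu-\xi).$$
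Substituting into (7), and using (12) and $\gamma\ge\beta-\frac12$, we obtain
$$\begin{aligned}0\le r\,\nabla^2h(w)[v]&\le\beta^2-\beta\gamma-2\beta(\gamma+\beta)+\beta+O(1/r)\\&\le\beta\left(\tfrac52-4\beta\right)+O(1/r).\end{aligned}$$
Thus $\|q\|\le\frac58+O(\tau)$. Strong convexity implies (3), so $\Gamma(\tau)\le\frac{25}{128}+O(\tau)$.

For the lower bound, let $c_3(w)=\frac16\operatorname{Im}(w_1+iw_2)^3$, which has $\|\nabla^3c_3\|=1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $L\ge1$ and $\frac12<b<\frac98$, define
$$c(w)=\chi\left(L^{-1}\log\|w\|\right)c_3(w)-b\,w_1w_2 .$$
For $1\le j\le3$, the $j$-th derivative of the cutoff factor is $O(L^{-1}\|w\|^{-j})$. Hence $\|\nabla^3c\|\le1+O(1/L)$, and $\nabla^2c$ is bounded for fixed $L$. The task $\frac12\|w\|^2+\epsilon c(w)$ thus admits $\rho=\epsilon(1+O(1/L))$, and $\mu\to1$ as $\epsilon\to0$. For $\eta=1$, Lemma 1 gives $\min h=0$.

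Here $G'(\theta)=\frac12\cos3\theta-b\cos2\theta$. We have
$$G'(0)=\tfrac12-b<0,\qquad G''(0)=0,\qquad G'''(0)=4b-\tfrac92<0.$$
So $0$ is a strict local minimizer of $(G')^2$. Lemma 2 gives $\operatorname{gap}(h)\ge\frac12\epsilon^2((b-\frac12)^2+o(1))$. Letting $\epsilon\to0$, then $L\to\infty$ and $b\to\frac98$, proves $\Gamma(\tau)\ge\frac{25}{128}$ for every $\tau>0$. ∎

*Proof of Proposition 1.* The Riccati equation gives $P=\operatorname{diag}(2,\frac{16}{15})$ and $W^*=(\frac12,0)$. Hence $A_{W^*}=\operatorname{diag}(\frac12,\frac14)$, $\Sigma_{W^*}=I$ and $R+B^\top PB=4$. For $\Delta=(x,y)$, linearizing the equation for $\Sigma_W$ gives
$$\Sigma_W=I-\begin{pmatrix}4x/3&2y/7\\2y/7&0\end{pmatrix}+O(\|\Delta\|^2).$$
By (2), the function $(C(W^*+\eta\,\cdot)-C(W^*))/(8\eta^2)$ satisfies the hypotheses of Lemma 2 with $\epsilon=\eta$ and $c=-\frac23x^3-\frac27xy^2$. Then
$$G'(\theta)=\tfrac27\sin\theta\,(1+4\cos^2\theta),$$
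which has a strict local minimum $\frac27$ at $\theta=\pi/2$. The corresponding local minimum of $h$ exceeds $C(W^*)$ by $8\eta^2\cdot\frac12\eta^2(\frac4{49}+o(1))$. By Lemma 1, $\min h=C(W^*)$. ∎

### Proof of Theorem 4

Fix a compact neighborhood of $\mathcal X$ on which $f(\cdot,0)$ is finite, and let $\rho$ bound the third derivative there. For small $\eta$, it contains every step that starts in $\mathcal X$.

Let $w\in\mathcal X$ be a second-order stationary point of $h_0$. By Theorem 1(a), the task gradient is $O(\eta^2)$ at a point within distance $\eta$ of $w$. Since $w^*$ is the only stationary point, all such $w$ tend to $w^*$ uniformly as $\eta\to0$. For small $\eta$, the task Hessian at $w$ is therefore positive definite, with eigenvalues more than $6\rho\eta$ apart. Theorem 1(b) gives $z=w^*$. Thus every second-order stationary point of $h_0$ in $\mathcal X$ has value $f^*$, and $\mathcal G(0)=0$.

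Theorem 3(b) and Lemma 1 give $\mathcal G(0+)\ge\max\phi-f^*$.

For the reverse inequality, take $\delta_j\to0$, corresponding objectives $h^{(j)}$, and local minimizers $w_j\in\mathcal X$. Pass to a subsequence with $w_j\to w$.

*Case 1: $w\ne w^*$.* Then $h^{(j)}\to h_0$ in $C^2$ near $w$. So $w$ is second-order stationary for $h_0$, and $h^{(j)}(w_j)\to f^*$.

*Case 2: $w=w^*$.* All adapted points approach the sphere of radius $\eta$ around $w^*$. Hence $\limsup h^{(j)}(w_j)\le\max\phi$.

In both cases, continuity of the optimal task value gives $\liminf_j\inf h^{(j)}\ge f^*$. Therefore $\mathcal G(0+)\le\max\phi-f^*$. The expansion in $\eta$ follows from Taylor's formula. ∎

### Proof of Proposition 3

*(a)* As a function of the gain and the data, $C$ is a series of nonnegative continuous terms, so it is lower semicontinuous. It is rational on the open set where the gain stabilizes, and infinite elsewhere. Hence it is continuous with extended values.

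By (2), $H_*$ is the positive definite map $\Delta\mapsto2(R+B^\top PB)\Delta\Sigma_{W^*}$. By the implicit function theorem, $W^*$, $H_*$ and the optimal cost depend analytically on the data.

Write $A_*=A_{W^*}$. By (1), $RW^*=B^\top PA_*$, so $A=(I+BR^{-1}B^\top P)A_*$. Thus $A_*$ is invertible if $A$ is. Replacing $(A,B)$ by $(A+XW^*,B+X)$ preserves the closed loop of the fixed gain $W^*$, and changes the gradient there to $-2X^\top PA_*\Sigma_{W^*}$. This map of $X$ is onto, so $J$ has rank $n$.

For symmetric $Y$, replacing $Q$ by $Q+Y-A_*^\top YA_*$ changes $P_{W^*}$ to $P+Y$, and the gradient to $-2B^\top YA_*\Sigma_{W^*}$. This map of $Y$ is onto when $B$ is a nonzero column.

The admissible data form a connected open set, because $(sA,sB)$ remains stabilizable for $0\le s\le1$. The discriminant of $H_*$ is analytic on this set. At $A=0$, $B=0$, the eigenvalues of $H_*$ are $2\lambda_i(R)\lambda_j(\Sigma_0)$, which can be made distinct. So the discriminant vanishes only on a null set.

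*(b)* After the first time step, the state is a multiple of $B$ and is multiplied by $t_1-w_1$ at each step. For $|w_1-t_1|<1$, summing the costs gives
$$C(W,t)=2+\|W\|^2+\frac{(1+w_1^2)\|W-t\|^2}{1-(w_1-t_1)^2},\qquad C(W,0)=2+\frac{2\|W\|^2}{1-w_1^2}.$$
Assumption 1 holds with $w^*=0$ and $J=-2I$. The gain $(0,\eta)$ adapts to $0$, so $\min h_0=2$. On the unit circle, $\phi(u)=2+2\eta^2/(1-\eta^2u_1^2)$ if $\eta|u_1|<1$, and $\phi(u)=\infty$ otherwise. Both $(0,\pm1)$ are strict minimizers, so Theorem 3(b) gives the claims about $\mathcal G(0+)$.

It remains to show that $h_0$ is global. Suppose that $W$ is stationary for $h_0$ and that $q=\nabla C(z,0)\ne0$. Step 1 of the proof of Theorem 1 shows that $q$ has a component $\beta m$, with $\beta>0$, tangent to the level curve through $W$. By (8), the curvature $\kappa$ of this curve at $W$ is $1/\eta$.

The level curve is an ellipse $(a\cos\theta,b\sin\theta)$ with $a<b$. Thus $z$ is its center of curvature,
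$$z=(b^2-a^2)\left(-\frac{\cos^3\theta}a,\ \frac{\sin^3\theta}b\right).$$
By symmetry we may take $0\le\theta\le\pi/2$. The endpoints are excluded because they give $\beta=0$. Hence $z_1<0<z_2$, and so $q_1<0<q_2$. It follows that $m$ points in the direction of increasing $\theta$. In that direction, the curvature $\kappa=ab(a^2\sin^2\theta+b^2\cos^2\theta)^{-3/2}$ has positive derivative.

Move $W$ along the ellipse with unit velocity $m$. Then $\dot z=(1-\eta\kappa)m$, so at the given point $\dot z=0$ and $\ddot z=-\eta\dot\kappa m$. The second derivative of $h_0$ along the curve is $-\eta\dot\kappa\beta<0$, and $W$ is not a local minimizer. Every local minimizer therefore has $z=0$. ∎

### Proof of Theorem 5

By Theorem 1 with $\rho=0$, every second-order stationary point of $h_0$ has value zero. In particular $\mathcal G(0)=0$.

Let $\lambda$ be the smallest eigenvalue of $H$ and $E$ its eigenspace. Put $S(y)=(H-\lambda I)[y]\ge0$. With $y=H(w-t)$,
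$$h_t(w)=\tfrac12H^{-1}[y]-\eta\|y\|+\phi(y),\qquad \phi(y)=\frac{\eta^2}2\left(\lambda+\frac{S(y)}{\|y\|^2}\right).$$
For large $\|w\|$ we have $\nabla h_t(w)=Hw+O(1)$, uniformly in $\|t\|\le1$. So all local minimizers under consideration lie in a fixed compact set. The two cases in the proof of Theorem 4 then show that $\mathcal G(0+)\le\frac12\lambda_{\max}(H)\eta^2$. They also show that $\mathcal G(0+)>0$ requires local minimizers tending to $w^*=0$.

Let $x$ be the component of $y$ in $E$. The function $S$ does not depend on $x$, so
$$\nabla_x^2\phi(y)=\eta^2S(y)\,\frac{4xx^\top-\|y\|^2I_E}{\|y\|^6}.\tag{13}$$

*Case 1: $k\ge4$ or $k=n$.* The trace of (13) is nonpositive, since $S=0$ when $k=n$. The Laplacian of $\|y\|$ in $x$ is at least $(k-1)/\|y\|$. Thus the Laplacian of $h_t$ in the variable $w$ along $E$ is at most
$$\lambda^2\left(\frac k\lambda-\frac{\eta(k-1)}{\|y\|}\right).$$
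Since $k\ge2$, this is negative for $0<\|y\|<\eta\lambda/2$. Convex combinations inherit this sign. For small $\delta$, a fixed neighborhood of $0$ therefore contains no local minimizer, and $\mathcal G(0+)=0$.

*Case 2: $k\le3$ and $k<n$.* Let $u_1,\dots,u_k$ be an orthonormal basis of $E$, and let $u'\perp E$ be a unit vector. Define
$$\psi(y)=\sum_{i=1}^k\big[\phi(y-2u_i-u')+\phi(y+2u_i+u')\big].$$
Since $\phi$ is even, $\nabla\psi(0)=0$. By (13), the restriction of $\nabla^2\psi(0)$ to $E$ is
$$\eta^2S(u')\,\frac{32-10k}{125}\,I_E\succ0 .$$
At $y=0$, the function $\phi(y-u_1)$ has zero gradient and Hessian $\eta^2(H-\lambda I)$, which is positive semidefinite with kernel $E$. By the Schur complement criterion, $\psi+p\,\phi(\cdot-u_1)$ has a positive definite Hessian at $0$ for large $p$. A small ball around $0$ is then a well.

Steps 2 and 3 in the proof of Theorem 3 apply to any finite number of translates of $\phi$. Together with Lemma 1, they give $\mathcal G(0+)\ge\max\phi=\frac12\lambda_{\max}(H)\eta^2$. ∎
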